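\documentclass[11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ep}[1]{\E[#1]}
\allowdisplaybreaks

\title{The Largest Raw Moments of\\ Sub-Poissonian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the maximum of $\Ep{X^k}$, for every real $k>0$, over all non-negative sub-Poissonian random variables $X$ with mean $\mu>0$.
For $k>2$ the maximiser is a unique two-point law, specified by three equations.
This strictly improves Ahle's bound for all $k$ and $\mu$.
The factor gained is unbounded as $\mu\to0$ with $k$ fixed, and tends to $1$ as $k\to\infty$ with $\mu$ fixed.
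For $k>2$ we also give an elementary bound on $\Ep{X^k}-\mu^k$ whose best value is within a factor $5/4$ of optimal, and we show that
$\Ep{(X/\mu)^k}\le(1+k/(2\mu))^{k-1}$ for all $k\ge2$.
\end{abstract}

\section{Introduction}

Suppose we hash some keys into a table, and $X$ of them land in a given bucket.
How many ordered $k$-tuples of keys, repetitions allowed, should we expect to find in that bucket?
The answer is the raw moment $\Ep{X^k}$.
When the keys are weighted or dependent, the law of $X$ may be out of reach.
Often we only know that $X\ge0$, that it has mean $\mu>0$, and that
\begin{equation}\label{eq:sub}
   \Ep{e^{tX}}\le M(t):=\exp(\mu(e^t-1))\qquad\text{for all }t>0.
\end{equation}
Such a variable is called \emph{sub-Poissonian}.

The main theorem of \citet{ahle} states that, for all $k>0$ and $\alpha>0$, these variables satisfy
\begin{equation}\label{eq:ahle}
   \Ep{(X/\mu)^k}\le\left(\frac{k/\mu}{e^{1-\alpha}\log(1+\alpha k/\mu)}\right)^k,
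\end{equation}
and in particular $\Ep{(X/\mu)^k}\le(1+k/(2\mu))^k$.
Here we replace \eqref{eq:ahle} by the best possible bound under the same hypotheses.
For $k>2$ the worst case is never the Poisson law.
It is a law with two atoms, whose moment-generating function touches $M$ at a single positive $t$.
We also lower the exponent in the simple bound from $k$ to $k-1$ when $k\ge2$.
This makes it exact at $k=2$, and gives it the correct term of order $1/\mu$ as $\mu\to\infty$.

\subsection{Related work}

The closest result is \eqref{eq:ahle}, which is the best earlier bound we know of for the whole sub-Poissonian class.
It is obtained by taking expectations in
\begin{equation}\label{eq:pointwise}
   x^k\le\left(\frac{k}{et}\right)^k e^{tx}\qquad(x\ge0,\ k>0,\ t>0).
\end{equation}
With the best $\alpha$, it says that $\Ep{X^k}$ is at most
\begin{equation}\label{eq:A}
   A(k,\mu):=\min_{t>0}\left(\frac{k}{et}\right)^kM(t)
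   =\mu^k\exp\!\left(k\Big(W-1+\frac{1-e^{-W}}{W}\Big)\right),
\end{equation}
where the minimum is attained at the solution $t=W$ of $We^W=k/\mu$.
Tail bounds and closure properties for a related, centred notion of sub-Poisson variable are developed by \citet{lv}.

A second group of results assumes more about $X$.
\citet{latala} and \citet{bt} treat sums of independent variables.
The moments of the Poisson law itself are the Touchard polynomials, which for $\mu=1$ are the Bell numbers $B_k$.
Explicit estimates for these polynomials or numbers are given by \citet{os}, \citet{aar} and \citet{gs}.
Such estimates do not in general transfer to the class \eqref{eq:sub}.
We will see in Section~\ref{sec:lower} that a sub-Poissonian variable with mean $1$ can have $k$th moment $(1+o(1))\sqrt{\log k}\,B_k$.

Finally, two-point laws are extremal in several sub-Gaussian problems.
\citet{ks} found the best Gaussian bound on the moment-generating function of a two-point law.
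\citet{zhang} and \citet{kc} use it for sharp comparisons in convex order.
They reduce to two atoms by conditioning on whether $X>u$, which preserves $\Ep{(X-u)_+}$ but does not preserve $\Ep{X^k}$.
\citet{lz} maximise a moment-generating function under a bound on the $\psi_2$ norm, and exclude a third atom by counting the zeros of a second derivative.
We count zeros in the same way.
This device, and the generalised Gaussian quadrature in Lemma~\ref{lem:curve}, come from the classical theory of Chebyshev systems \citep{karlin}.
Our additional step deals with the continuum of constraints in \eqref{eq:sub}: we move the quadrature along a curve until a single constraint certifies that it is optimal.

\section{Bounds}

Let $S(k,\mu)$ be the supremum of $\Ep{X^k}$ over all sub-Poissonian variables $X$ with mean $\mu$.
These variables are non-negative, but need not be integer valued.
The order $k$ is real throughout, and $\binom k2=k(k-1)/2$.

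\begin{theorem}\label{thm:exact}
Let $\mu>0$ and $k>2$, and write $\lambda=M'(t)/M(t)=\mu e^t$.
The equations
\begin{gather}
   e^{ta}\,\frac{b-\mu}{b-\lambda}=M(t)=e^{tb}\,\frac{\mu-a}{\lambda-a},
   \label{eq:touch}\\
   \frac{k-1}{k}\cdot\frac{b^k-a^k}{b^{k-1}-a^{k-1}}
   =\frac{be^{tb}-ae^{ta}}{e^{tb}-e^{ta}}-\frac1t
   \label{eq:centre}
\end{gather}
have exactly one solution with $t>0$, $0\le a<\mu$ and $b>\lambda$.
For this solution,
\[
   S(k,\mu)=\frac{b-\mu}{b-a}\,a^k+\frac{\mu-a}{b-a}\,b^k,
\]
and the law on $\{a,b\}$ with mean $\mu$ is the unique maximiser.
For the remaining orders the supremum is also attained, and
\[
   S(k,\mu)=\mu^k\quad(0<k\le1),
   \qquad
   S(k,\mu)=\mu(1+\mu)^{k-1}\quad(1\le k\le2).
\]
\end{theorem}

The equations can be avoided at a small cost.
Like \eqref{eq:ahle}, the next bound is elementary and has one free parameter.

\begin{theorem}\label{thm:simple}
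Let $X$ be sub-Poissonian with mean $\mu>0$.
For all $k>2$ and $t>0$,
\[
   \Ep{X^k}\le\mu^k+C_k\,\frac{M(t)-e^{\mu t}}{t^k},
   \qquad\text{where}\quad
   C_k=k(k-1)\left(\frac{k-2}{e}\right)^{k-2}.
\]
\end{theorem}

Theorem~\ref{thm:exact} is strictly stronger than \eqref{eq:ahle} for all parameters (Corollary~\ref{cor:compare}).
We do not claim this of Theorem~\ref{thm:simple}.
However, with the best $t$, it overestimates $S(k,\mu)-\mu^k$ by a factor of at most $\min\{\frac54,\frac{k-1}{k-2}\}$, uniformly in $\mu$ (Theorem~\ref{thm:lower}).

As a numerical illustration, take $k=3$ and $\mu=1$, where the Poisson moment is $5$.
Then $(t,a,b)\approx(0.56,\,0.56,\,3.13)$ and $S(3,1)\approx5.35$.
Theorem~\ref{thm:simple} gives about $5.62$, while $A(3,1)\approx7.44$.

A suitable choice of $t$ gives a bound with no free parameter.

\begin{corollary}\label{cor:simple}
If $X$ is sub-Poissonian with mean $\mu>0$, and $k\ge2$, then
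\[
   \Ep{(X/\mu)^k}\le\left(1+\frac{k}{2\mu}\right)^{k-1}
   \le\exp\!\left(\frac{k(k-1)}{2\mu}\right).
\]
\end{corollary}

By Theorem~\ref{thm:exact}, the first inequality is attained for $k=2$, and does not extend to any $k\in(1,2)$.

\begin{proof}
The second inequality follows from $1+x\le e^x$, so we prove the first, for $k>2$.
For $t>0$ define
\begin{equation}\label{eq:psi}
   \psi(t)=\frac{2(e^t-1-t)}{t^2}=\int_0^1 2(1-u)e^{tu}\,du.
\end{equation}
We need three standard estimates:
\begin{equation}\label{eq:standard}
   \psi(t)\le\frac{1}{1-t/3},\qquad
   \log\psi(t)\le\frac t3+\frac{t^2}{8},\qquad
   (1+y)\log(1+y)\ge y+\frac{y^2}{2(1+y/3)},
\end{equation}
for $0<t<3$ and $y\ge0$.
The first follows by comparing power series.
The second is Hoeffding's lemma \citep[Lemma~2.2]{blm}, since $\psi$ is the moment-generating function of a variable in $[0,1]$ with mean $1/3$.
In the third, the two sides agree to first order at $0$, and their second derivatives satisfy $(1+y)^{-1}\ge(1+y/3)^{-3}$.

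Put
\[
   j=k-2,\qquad d=\frac k2,\qquad w=\mu+d,\qquad
   v=w-\frac23=\mu+\frac j2+\frac13,\qquad
   \rho=\frac{3\mu}{2(3\mu+d)}.
\]
We use Theorem~\ref{thm:simple} with $t=j/v<2$.
With $\delta=\mu t^2\psi(t)/2$ we have $M(t)-e^{\mu t}=\delta e^{\mu t}\int_0^1e^{u\delta}\,du$.
Thus
\begin{align*}
   \Ep{X^k}-\mu^k&\le\binom k2\mu\int_0^1e^{F(u)}\,du,
   &F(u)&=j\log v-j+\log\psi(t)+\mu t+u\delta,\\
   \mu w^{k-1}-\mu^k&=\binom k2\mu\int_0^1e^{G(u)}\,du,
   &G(u)&=j\log(\mu+ud).
\end{align*}
The claim is $\Ep{X^k}\le\mu w^{k-1}$, so it suffices to show $\int e^F\le\int e^G$.

The first estimate in \eqref{eq:standard} gives $\delta\le\rho j^2/v$.
As $\rho<1/2$, we get
\[
   F'=\delta\le\frac{j(d-1)}{v}\le\frac{jd}{w}\le G'\qquad\text{on }[0,1].
\]
So $e^F$ and $G-F$ are both non-decreasing, and Chebyshev's integral inequality yields
\[
   \int_0^1(e^G-e^F)\ge\int_0^1e^F(G-F)\ge\int_0^1e^F\cdot\int_0^1(G-F).
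\]
It remains to show $\int F\le\int G$.
Using \eqref{eq:standard} again, with $y=d/\mu$, we find
\begin{align*}
   \frac1j\int_0^1F&\le\log v-1+\frac1{3v}+\frac{j}{8v^2}+\frac{\mu+\rho(d-1)}{v},\\
   \frac1j\int_0^1G&=\log w-1+\frac{\log(1+y)}{y}\ge\log w-1+\frac{\mu+\rho d}{w}.
\end{align*}
Since $(\mu+\rho d)(1-v/w)-\rho=\mu/(6w)\le\mu/(4v)$, subtracting gives
\[
   \frac1j\int_0^1(G-F)
   \ge\log\frac wv-\frac1v\left(\frac13+\frac{j/2+\mu}{4v}\right)
   =\log(1+s)-\frac{7s}{8}+\frac{3s^2}{16},
\]
where $s=2/(3v)$.
The last expression has derivative $(1-s)(1-3s)/(8(1+s))$, so its minimum over $s\ge0$ is at $s=0$ or $s=1$.
Its values there are $0$ and $\log2-11/16>0$.
\end{proof}

\subsection{The proof}\label{sec:proof}

Let $Y$ be Poisson with mean $\mu$, so that $M(t)=\Ep{e^{tY}}$.
With Section~\ref{sec:other} in mind, we use only the following properties, which hold here with $T=\infty$.
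\begin{itemize}
\item[(P)] $Y$ is non-negative, has mean $\mu$, and is not concentrated on two or fewer points.
The set on which $M$ is finite is an open interval $(-\infty,T)$, where $0<T\le\infty$.
\end{itemize}
For $0<t<T$, let $\lambda=M'(t)/M(t)$ and $\ell=t^{-1}\log M(t)$.
Strict convexity of $\log M$ gives $\mu<\ell<\lambda$.
Moreover,
\begin{equation}\label{eq:steep}
   t(\lambda-\mu)\ge\log\Ep{e^{t(Y-\mu)}}\longrightarrow\infty\qquad\text{as }t\uparrow T.
\end{equation}
If $T=\infty$ this is because $\Pr[Y>\mu]>0$, and otherwise it follows from $M(T)=\infty$ by monotone convergence.

Our first lemma is the zero-counting argument mentioned in the introduction.

\begin{lemma}\label{lem:sign}
Let $I$ be $\mathbb R$ or $[0,\infty)$, and let $r\in C^2(I)$.
Suppose that, in the interior of $I$, $r''$ has the same sign as some strictly convex function.
If $r$ and $r'$ both vanish at two points $a<b$ of $I$, then $r>0$ on $I\setminus\{a,b\}$.
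Furthermore, for some $z\in(a,b)$, $r$ increases on $[a,z]$ and decreases on $[z,b]$.
\end{lemma}

\begin{proof}
By Rolle's theorem, $r'$ has a zero $z\in(a,b)$, and $r''$ has zeros $u\in(a,z)$ and $v\in(z,b)$.
A strictly convex function vanishing at $u$ and $v$ is negative between them and positive outside.
So $r'$ strictly increases up to $u$, strictly decreases on $[u,v]$, and strictly increases after $v$.
Its signs on the intervals cut out by $a,z,b$ are therefore $-,+,-,+$, the first interval possibly being empty.
Both claims follow.
\end{proof}

Next we construct the candidates for the maximiser.

\begin{lemma}\label{lem:curve}
For each $t\in(0,T)$, the equations \eqref{eq:touch} have exactly one solution $(a_t,b_t)$ with $a_t<\mu$ and $b_t>\lambda$.
Let $X_t$ have the law on $\{a_t,b_t\}$ with mean $\mu$.
Then:
\begin{enumerate}
\item[(i)] $a_t\ge0$, and $\Ep{e^{sX_t}}\le M(s)$ for all $s<T$, with equality exactly when $s\in\{0,t\}$.
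\item[(ii)] $a_t$ and $b_t$ are continuous in $t$.
\item[(iii)] $tb_t\to0$ as $t\downarrow0$, and $t(b_t-a_t)\to\infty$ as $t\uparrow T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a<\mu$, we can solve each equation in \eqref{eq:touch} for $b$.
This gives
\begin{equation}\label{eq:twob}
   b=\mu+\frac{\lambda-\mu}{1-e^{-t(\ell-a)}}
   \qquad\text{and}\qquad
   b=\ell+\frac1t\log\frac{\lambda-a}{\mu-a}.
\end{equation}
The first expression always exceeds $\lambda$.
Let $D(t,a)$ be the second expression minus the first.
It is jointly continuous, tends to $\ell-\lambda<0$ as $a\to-\infty$, and tends to $+\infty$ as $a\uparrow\mu$.
Hence a solution exists.

Take any solution $(a,b)$, and let $Z$ have the law on $\{a,b\}$ with mean $\mu$.
Its weights are $p=(b-\mu)/(b-a)$ and $q=(\mu-a)/(b-a)$, and \eqref{eq:touch} says that
\[
   pe^{ta}=M(t)\,\frac{b-\lambda}{b-a},\qquad
   qe^{tb}=M(t)\,\frac{\lambda-a}{b-a}.
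\]
It follows that $\Ep{e^{tZ}}=M(t)$ and $\Ep{Ze^{tZ}}=\lambda M(t)=M'(t)$.
Thus $\Ep{g(Z)}=\Ep{g(Y)}$ for every $g$ in the four-dimensional space
\[
   V=\operatorname{span}\{1,\ x,\ e^{tx},\ xe^{tx}\}.
\]

Every $g\in V$ has $g''(x)=(\beta+\gamma x)e^{tx}$ for some constants $\beta,\gamma$.
If $g$ and $g'$ vanish at $a$ and $b$, then $g''$ has two zeros, so $g$ is affine and hence zero.
The linear map $g\mapsto(g(a),g'(a),g(b),g'(b))$ is therefore a bijection from $V$ to $\mathbb R^4$.
Given $s<T$ with $s\notin\{0,t\}$, we can thus choose $g\in V$ such that $r(x)=e^{sx}-g(x)$ and its derivative vanish at $a$ and $b$.
The function
\[
   e^{-tx}r''(x)=s^2e^{(s-t)x}-\beta-\gamma x
\]
is strictly convex, so $r>0$ outside $\{a,b\}$ by Lemma~\ref{lem:sign}.
Consequently,
\begin{equation}\label{eq:dominate}
   M(s)-\Ep{e^{sZ}}=\Ep{r(Y)}-\Ep{r(Z)}=\Ep{r(Y)}>0.
\end{equation}
In particular $pe^{sa}\le M(s)\le1$ for all $s<0$, which forces $a\ge0$.
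This proves (i).

If $Z'$ comes from another solution with the same $t$, then it also agrees with $Y$ on $V$.
As in \eqref{eq:dominate}, we get $\Ep{e^{sZ'}}-\Ep{e^{sZ}}=\Ep{r(Z')}\ge0$.
Exchanging the roles of $Z$ and $Z'$ shows that the difference is zero.
So $Z'$ is supported on $\{a,b\}$, and the solution is unique.

By uniqueness, $D(t,\cdot)$ is negative to the left of $a_t$ and positive to its right.
For small $\varepsilon>0$, the inequalities $D(t',a_t-\varepsilon)<0<D(t',a_t+\varepsilon)$ hold for all $t'$ near $t$, and they imply $|a_{t'}-a_t|<\varepsilon$.
Together with \eqref{eq:twob}, this proves (ii).

The second limit in (iii) follows from \eqref{eq:steep}, as $b_t-a_t>\lambda-\mu$.
For the first, expand $e^{tx}$ to second order around $\mu$.
Since $Y\ge0$ and $X_t\le b_t$,
\[
   \frac{t^2}{2}\Var Y\le M(t)-e^{t\mu}=\Ep{e^{tX_t}}-e^{t\mu}\le\frac{t^2}{2}e^{tb_t}\Var X_t.
\]
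Fix $s\in(0,T)$.
We have $\Var X_t\le qb_t^2$, and $q\le M(s)e^{-sb_t}$ by (i).
For $t\le s/2$ this gives $0<\Var Y\le M(s)\,b_t^2e^{-sb_t/2}$.
Hence $b_t$ stays bounded as $t\downarrow0$.
\end{proof}

Equation \eqref{eq:centre} selects the best of these candidates.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $k>2$, and take $(a,b)=(a_t,b_t)$, so that \eqref{eq:touch} holds.
The left and right sides of \eqref{eq:centre} are the centres of mass
\[
   m_1(t)=\frac{\int_a^b x\cdot x^{k-2}\,dx}{\int_a^bx^{k-2}\,dx},
   \qquad
   m_2(t)=\frac{\int_a^b x\,e^{tx}\,dx}{\int_a^be^{tx}\,dx},
\]
and both are continuous in $t$.
By Chebyshev's integral inequality, multiplying a weight by a non-negative, non-decreasing function cannot move its centre of mass to the left.

For small $t$ we have $tb\le k-2$.
Then $x^{k-2}e^{-tx}$ increases on $[a,b]$, and so $m_1(t)\ge m_2(t)$.
For $t$ close enough to $T$ we have $t(b-a)\ge k$.
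Comparing the weight $x^{k-2}$ with $(x-a)^{k-2}=x^{k-2}(1-a/x)^{k-2}$, we then get
\[
   m_1(t)\le b-\frac{b-a}{k}\le b-\frac1t
   <b-\frac1t+\frac{(b-a)e^{ta}}{e^{tb}-e^{ta}}=m_2(t).
\]
By the intermediate value theorem, the system \eqref{eq:touch}--\eqref{eq:centre} has a solution.

Now fix any solution $(t,a,b)$.
Let $h(x)=ce^{tx}-x^k$, where $c>0$ is chosen so that $\int_a^bh''(x)\,dx=0$.
Since $m_1(t)=m_2(t)$, we also have $\int_a^bxh''(x)\,dx=0$.
The function
\[
   r(x)=h(x)-h(a)-h'(a)(x-a)
\]
satisfies $r(a)=r'(a)=0$, as well as
\[
   r'(b)=\int_a^bh''(x)\,dx=0,\qquad r(b)=\int_a^b(b-x)h''(x)\,dx=0.
\]
For $x>0$, the sign of $r''(x)$ is that of the strictly convex function
\[
   tx-(k-2)\log x+\log\frac{ct^2}{k(k-1)}.
\]
So Lemma~\ref{lem:sign} gives $r>0$ on $[0,\infty)\setminus\{a,b\}$.

Let $X$ be sub-Poissonian with mean $\mu$.
Since $\Ep{X_t}=\mu$, $\Ep{e^{tX_t}}=M(t)$ and $r(X_t)=0$, we obtain
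\[
   \Ep{X_t^k}-\Ep{X^k}=\Ep{r(X)}+c\,\big(M(t)-\Ep{e^{tX}}\big)\ge0.
\]
Equality requires $X\in\{a,b\}$ almost surely, in which case $X$ has the law of $X_t$.
By Lemma~\ref{lem:curve}(i), $X_t$ is itself sub-Poissonian, so its law is the unique maximiser.
This law determines $a$ and $b$.
It also determines $t$, as the only positive point where its moment-generating function meets $M$.
The solution of the system is therefore unique.

For $0<k\le1$, Jensen's inequality shows that the constant $\mu$ is a maximiser.
For $1\le k\le2$, put $b_0=\Ep{Y^2}/\mu$, which is $1+\mu$ in the Poisson case.
Letting $t\downarrow0$ in \eqref{eq:sub} gives $\Ep{X^2}\le\mu b_0$.
Jensen's inequality for the probability measure with density $X/\mu$ now gives
\[
   \Ep{X^k}/\mu\le(\Ep{X^2}/\mu)^{k-1}\le b_0^{k-1}.
\]
The law on $\{0,b_0\}$ with mean $\mu$ attains this value.
For every integer $n\ge2$, its $n$th moment is $\mu b_0^{n-1}\le\Ep{Y^n}$, by Jensen's inequality with density $Y/\mu$.
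Summing the exponential series shows that this law satisfies \eqref{eq:sub}.
\end{proof}

The second theorem uses the same inequality \eqref{eq:pointwise} as \citet{ahle}, but applies it to second derivatives.

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Replacing $k$ by $k-2$ in \eqref{eq:pointwise} gives $k(k-1)x^{k-2}\le C_kt^{2-k}e^{tx}$.
Hence $h(x)=C_kt^{-k}e^{tx}-x^k$ is convex on $[0,\infty)$.
By Jensen's inequality,
\[
   C_kt^{-k}e^{t\mu}-\mu^k\le\Ep{h(X)}\le C_kt^{-k}M(t)-\Ep{X^k}.\qedhere
\]
\end{proof}

\subsection{Lower bound}\label{sec:lower}

The variables $X_t$ also show how little Theorem~\ref{thm:simple} loses.
For $k>2$ define
\[
   \Phi(k,\mu)=\inf_{0<t<T}\frac{M(t)-e^{\mu t}}{t^k},
   \qquad
   c_k=\max_{x>0}\frac{x^k}{e^x-1-x}.
\]
The maximum exists because the ratio tends to $0$ at both ends.
Taking $x=k$ shows that $c_k\ge(k/e)^k$.

\begin{theorem}\label{thm:lower}
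For all $k>2$ and $\mu>0$,
\[
   c_k\,\Phi(k,\mu)\le S(k,\mu)-\mu^k\le C_k\,\Phi(k,\mu),
   \qquad\text{and}\qquad
   \frac{C_k}{c_k}\le\min\left\{\frac54,\frac{k-1}{k-2}\right\}.
\]
\end{theorem}

\begin{proof}
The upper bound on $S$ is Theorem~\ref{thm:simple}.
For the lower bound, let $x_k$ attain the maximum defining $c_k$, and put $r(x)=c_k(e^x-1-x)-x^k$.
Both $r$ and $r'$ vanish at $0$ and at $x_k$.
The sign of $r''$ is that of $x-(k-2)\log x$ plus a constant.
By Lemma~\ref{lem:sign}, for some $z\in(0,x_k)$, the function $r$ increases on $[0,z]$ and decreases on $[z,x_k]$.

By Lemma~\ref{lem:curve}(ii) and (iii), there is a $t\in(0,T)$ such that
\[
   \max\{t\mu/z,\ tb_t/x_k\}=1.
\]
Since $0\le ta_t<t\mu\le z$, we have $r(ta_t)\le r(t\mu)$.
We also have $r(tb_t)\le r(t\mu)$.
Indeed, either $tb_t=x_k$, where $r$ vanishes, or $t\mu=z$, where $r$ attains its maximum over $[0,x_k]$.
Thus $\Ep{r(tX_t)}\le r(t\mu)$, which rearranges to
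\[
   \Ep{X_t^k}-\mu^k\ge c_k\,\frac{M(t)-e^{\mu t}}{t^k}\ge c_k\,\Phi(k,\mu).
\]

We turn to the ratio $R(k)=C_k/c_k$.
From $c_k\ge(k/e)^k$ and $\log\frac{k}{k-2}=\int_{k-2}^k\frac{dx}{x}\ge\frac{2}{k-1}$, we get
\[
   R(k)\le\frac{k-1}{k-2}\,e^2\left(1-\frac2k\right)^{k-1}\le\frac{k-1}{k-2}.
\]
This is at most $5/4$ when $k\ge6$.
For smaller $k$ we use the function $\psi$ of \eqref{eq:psi} to write
\[
   \log R(k)=\log\binom k2+\omega(k-2),
   \qquad
   \omega(j)=\inf_{x>0}\Big(j\log\frac jx-j+\log\psi(x)\Big).
\]
With $0\log0=0$, this extends the definition by $R(2)=1$.
The function $j\log(j/x)$ is jointly convex and $\log\psi$ is convex, so $\omega$ is convex on $[0,\infty)$.
The second derivative of $\log\binom k2$ is $-k^{-2}-(k-1)^{-2}$.
Comparing both terms with their chords on an interval $[k_0,k_1]$, we conclude that on this interval
\[
   R(k)\le\eta\max\{R(k_0),R(k_1)\},
   \qquad
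   \eta=\exp\!\left(\frac{(k_1-k_0)^2}{8}\Big(\frac1{k_0^2}+\frac1{(k_0-1)^2}\Big)\right).
\]
In the table, $R(k)$ is bounded by $C_k(e^x-1-x)/x^k$ at the stated $x$, and $\eta$ refers to the interval from that column to the next.
All bounds are rounded up.
\[
\begin{array}{c|cccccccc}
   k&2&2.5&3&3.5&4&4.5&5&6\\\hline
   x&&1.2&2.1&2.9&3.6&4.2&4.8&5.9\\
   R(k)\le&1&1.143&1.208&1.233&1.238&1.232&1.221&1.195\\
   \eta\le&1.040&1.020&1.012&1.008&1.006&1.005&1.013&
\end{array}
\]
On each of the seven intervals the resulting bound is less than $1.248$.
\end{proof}

We can now compare the exact value with \eqref{eq:A}.
Parts (ii) and (iii) below also show that, for each $k>2$, neither $c_k$ nor $C_k$ can be improved in Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:compare}
For $M(t)=\exp(\mu(e^t-1))$, the quantities $S$, $A$ and $\Phi$ satisfy the following.
\begin{enumerate}
\item[(i)] $S<A$ for all $k,\mu>0$. For fixed $k>0$, $A/S\to\infty$ as $\mu\to0$.
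\item[(ii)] For fixed $k>2$ and $\mu\to0$, we have $S-\mu^k\sim c_k\Phi\sim\mu$.
\item[(iii)] For fixed $k>2$ and $\mu\to\infty$, we have $S-\mu^k\sim C_k\Phi\sim\binom k2\mu^{k-1}$, whereas $A-\mu^k\sim\frac{k^2}{2}\mu^{k-1}$.
\item[(iv)] For fixed $\mu>0$ and $k\to\infty$, we have $S\sim A$.
\end{enumerate}
\end{corollary}

\begin{proof}
We start with (ii).
Since $M(t)-e^{\mu t}\ge\mu(e^t-1-t)$, we have $c_k\Phi\ge\mu$.
Taking expectations in $(x_kX)^k\le c_k(e^{x_kX}-1-x_kX)$ bounds $S$ from above, and so
\[
   \mu\le c_k\Phi\le S-\mu^k\le\frac{M(x_k)-1-\mu x_k}{e^{x_k}-1-x_k}=\mu+O(\mu^2).
\]

For (i), recall that $S$ is attained.
Since \eqref{eq:pointwise} is strict except at one point, $S=A$ would force the maximiser to be constant and to satisfy $\Ep{e^{WX}}=M(W)$.
This is impossible, as $e^{\mu W}<M(W)$.
When $\mu\to0$, we have $A\ge(k/(eW))^k$ with $W\sim\log(1/\mu)$, while $S=O(\mu^{\min\{k,1\}})$ by Theorem~\ref{thm:exact} and (ii).

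For (iii), the choice $t=(k-2)/\mu$ gives $C_k\Phi\le(1+o(1))\binom k2\mu^{k-1}$.
In the other direction, Taylor's theorem gives, for the Poisson variable $Y$,
\[
   \frac{S-\mu^k}{\mu^{k-1}}\ge\frac{\Ep{Y^k}-\mu^k}{\mu^{k-1}}
   \ge\binom k2\E\!\left[\min\{Y/\mu,1\}^{k-2}\,\frac{(Y-\mu)^2}{\mu}\right].
\]
The last expectation has lower limit at least $1$, by the central limit theorem and Fatou's lemma.
The claim about $A$ follows from \eqref{eq:A}, where the exponent is $kW/2+O(W^2)$ and $W\sim k/\mu$.

For (iv), fix $t_0>0$.
On $(0,t_0]$ the expression defining $\Phi$ is at least $\frac\mu2t_0^{2-k}$, which for large $k$ exceeds its value at $2t_0$.
We may then restrict the infimum to $t>t_0$, where $M(t)-e^{\mu t}\ge(1-e^{-\mu t_0^2/2})M(t)$.
Hence $S\ge(k/e)^k\Phi\ge(1-e^{-\mu t_0^2/2})A$ for all large $k$.
As $t_0$ was arbitrary, $S\sim A$.
\end{proof}

\citet{mw} proved that $B_k\sim(1+W)^{-1/2}\exp(k(W+1/W-1)-1)$ as $k\to\infty$ through the integers, where $We^W=k$.
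The exponential here equals $A(k,1)$.
Part (iv) therefore gives
\[
   S(k,1)\sim\sqrt{\log k}\;B_k .
\]
In particular, no constant multiple of the Poisson moments bounds all sub-Poissonian moments.

\section{Other Moment-Generating Functions}\label{sec:other}

Theorems~\ref{thm:exact}, \ref{thm:simple} and~\ref{thm:lower} were proved from property (P) alone.
The same proofs thus give the following extension.

\begin{theorem}\label{thm:general}
Let $Y$ be any random variable satisfying \textup{(P)}, with moment-generating function $M$.
Then Theorems~\ref{thm:exact}, \ref{thm:simple} and~\ref{thm:lower} hold for the class of non-negative $X$ with $\Ep{X}=\mu$ and $\Ep{e^{tX}}\le M(t)$ for $0<t<T$.
Here $t$ ranges over $(0,T)$, $\lambda$ means $M'(t)/M(t)$, and $1+\mu$ is replaced by $\Ep{Y^2}/\mu$ in the formula for $1\le k\le2$.
\end{theorem}

One example is the binomial function $M(t)=(1-p+pe^t)^n$, with $n\ge2$ and $0<p<1$.
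Another is the geometric law with mean $\mu$, which \citet{ahle} suggests as a target for similar methods.
It has $M(t)=1/(1-\mu(e^t-1))$ and $T=\log(1+1/\mu)$.
For $k>2$, every variable in its class satisfies
\[
   \Ep{X^k}-\mu^k\le C_k\inf_{0<t<\log(1+1/\mu)}\frac1{t^k}\left(\frac{1}{1-\mu(e^t-1)}-e^{\mu t}\right),
\]
and a two-point member of the class attains at least $4/5$ of the right-hand side.

\begin{thebibliography}{99}

\bibitem[Acu et~al.(2024)]{aar}
Ana-Maria Acu, Jos\'e A. Adell, and Ioan Ra\c{s}a.
\newblock Explicit upper bounds for Touchard polynomials and Bell numbers.
\newblock \emph{Acta Mathematica Hungarica}, 172, 2024.

\bibitem[Ahle(2021)]{ahle}
Thomas D. Ahle.
\newblock Sharp and simple bounds for the raw moments of the binomial and Poisson distributions.
\newblock arXiv:2103.17027, 2021.

\bibitem[Berend and Tassa(2010)]{bt}
Daniel Berend and Tamir Tassa.
\newblock Improved bounds on Bell numbers and on moments of sums of random variables.
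\newblock \emph{Probability and Mathematical Statistics}, 30(2):185--205, 2010.

\bibitem[Boucheron et~al.(2013)]{blm}
St\'ephane Boucheron, G\'abor Lugosi, and Pascal Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Grunwald and Serafin(2024)]{gs}
Jerzy Grunwald and Grzegorz Serafin.
\newblock Explicit bounds for Bell numbers and their ratios.
\newblock arXiv:2408.14182, 2024.

\bibitem[Karlin and Studden(1966)]{karlin}
Samuel Karlin and William J. Studden.
\newblock \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
\newblock Interscience, 1966.

\bibitem[Kearns and Saul(1998)]{ks}
Michael Kearns and Lawrence Saul.
\newblock Large deviation methods for approximate probabilistic inference.
\newblock In \emph{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence}, 311--319, 1998.

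\bibitem[Khribch and Ch\'erief-Abdellatif(2026)]{kc}
El Mahdi Khribch and Badr-Eddine Ch\'erief-Abdellatif.
\newblock Convex-order comparison under Bernstein moment bounds: sharp constants and dimensional obstructions.
\newblock arXiv:2609.02398, 2026.

\bibitem[Lata{\l}a(1997)]{latala}
Rafa{\l} Lata{\l}a.
\newblock Estimation of moments of sums of independent real random variables.
\newblock \emph{The Annals of Probability}, 25(3):1502--1513, 1997.

\bibitem[Leskel\"a and V\"alimaa(2026)]{lv}
Lasse Leskel\"a and Ian V\"alimaa.
\newblock Sub-Poisson distributions: concentration inequalities, optimal variance proxies, and closure properties.
\newblock \emph{Sankhya A}, 2026. arXiv:2508.12103.

\bibitem[Leskel\"a and Zhukov(2025)]{lz}
Lasse Leskel\"a and Matvei Zhukov.
\newblock Sharp constants relating the sub-Gaussian norm and the sub-Gaussian parameter.
\newblock arXiv:2507.05928, 2025.

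\bibitem[Moser and Wyman(1955)]{mw}
Leo Moser and Max Wyman.
\newblock An asymptotic formula for the Bell numbers.
\newblock \emph{Transactions of the Royal Society of Canada, Section III}, 49:49--54, 1955.

\bibitem[Ostrovsky and Sirota(2017)]{os}
Eugene Ostrovsky and Leonid Sirota.
\newblock Non-asymptotic estimation for Bell function, with probabilistic applications.
\newblock arXiv:1712.08804, 2017.

\bibitem[Zhang(2026)]{zhang}
Yihan Zhang.
\newblock Sharp one-dimensional sub-Gaussian comparison in convex order.
\newblock arXiv:2604.26819, 2026.

\end{thebibliography}

\end{document}
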